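# Minimizers of the Temporal-Difference Critic Loss with Jumps: A Golden-Ratio Bias for Lévy States and Short Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which function is selected by the martingale-corrected critic loss of Lu, Hu, Yang and Zhu. We fix the policy and the initial state, assume a nondegenerate Brownian part and finitely many jump types, and minimize the population loss over all smooth critics. For Lévy states without running reward, as in the exponential investment game, the minimizers converge as the time step vanishes. Their limit is the value function only if the payoff is affine. Without jumps the limit is explicit, and its mean Hessian is the true one multiplied by $(t/T)^\gamma$, where $\gamma=(\sqrt5-1)/2$. With jumps the same law holds up to an error smaller than every power of the horizon $T$. For state-dependent coefficients, the same exponent gives the leading bias as $T\to0$. Finally, in the Lévy setting, learning the non-local term by an auxiliary network makes the minimizers converge at positive times to the linear regression of the payoff on the state.

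## 1 Introduction

Portfolio problems with jumps lead to non-local equations in many variables, and their value functions are increasingly computed by reinforcement learning. Lu, Hu, Yang and Zhu [1] train a critic by least squares on a one-step temporal-difference (TD) error, after subtracting the Brownian and jump martingale increments. Their rationale is that, in continuous time, the corrected error of the true value function vanishes almost surely. Their experiments have a curious feature. The relative value error is about 0.01% for Merton's problem but 1.4%–3% for the linear-quadratic regulator, where it *decreases* with the dimension.

In this paper we ask which function the loss selects when sampling and network size impose no limit. The answer involves the exponents

$$\gamma_0=0,\qquad \gamma_n=\tfrac12\Big(\sqrt{(n-1)(3n-1)}-(n-1)\Big)\quad(n\ge1),$$

and above all $\gamma:=\gamma_2=(\sqrt5-1)/2$.

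**Related literature.** Squared TD errors are biased under random transitions, as has been known since Baird [5]. Jia and Zhou [6] showed that in continuous time the uncorrected loss minimizes a quadratic variation. Martingale-corrected losses appear in [3, 4] for diffusions and in [1, 2] for jumps.

The closest works are those of Kobeissi and Bach [7] and Park and Tu [8]. For a diffusion and a fixed smooth critic, they show that the rescaled loss tends to the squared PDE residual plus a Hessian penalty, and they conclude that minimizing it is biased. That observation is theirs, and without jumps our functional (3.3) is their limiting loss written in chaos coordinates. Sakuma [9] observed numerically, in another solver, that a free jump network can absorb errors. To our knowledge, the convergence and identification of the unrestricted minimizers are new, even without jumps.

**Our contribution.** Throughout, the policy and initial state are fixed, the Brownian part is nondegenerate at that state, and there are finitely many jump types.

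1. For Lévy states without running reward, we prove that near-minimizers converge, and we compute the limit when there are no jumps (Theorem 3.2). With jumps, the mean Hessian of the limit is $O(t^\gamma)$ for every horizon, and we find its coefficient to all orders in $T$ (Theorem 3.4).
2. In the same setting, we show that the loss with the auxiliary non-local network of [1] learns only a linear regression (Theorem 3.5).
3. For state-dependent coefficients and running rewards, we identify the leading bias as $T\to0$ and obtain an explicit lower bound on the error (Theorem 4.1).

These results concern the loss, not the dynamics of an optimizer. They do not affect the controls computed in [1], whose expected actor loss does not involve the critic.

Section 2 defines the loss. Sections 3 and 4 treat Lévy states and general states. Section 5 compares the bound with published errors, and Section 6 concludes.

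## 2 The critic loss

We absorb the policy into the coefficients and consider

$$dX_t=b(t,X_{t-})\,dt+\sigma(t,X_{t-})\,dW_t+\sum_{j=1}^m z_j(t,X_{t-})\,dM^j_t,\qquad X_0=x_0\in\mathbb R^d .$$

Here $W$ is a $d$-dimensional Brownian motion, and the $M^j$ are independent compensated Poisson processes with intensities $\lambda_j>0$. The value of the policy is

$$v(t,x)=\mathbb E^{t,x}\Big[\int_t^Tf(s,X_s)\,ds+g(X_T)\Big].$$

Let $h=T/L$ and $t_k=kh$, and let $X_k$ be the Euler scheme. Put

$$Y=\big(W,(\lambda_j^{-1/2}M^j)_j\big),\qquad DF=\Big(\sigma^\top\nabla F,\ \big(\sqrt{\lambda_j}\,[F(\cdot+z_j)-F]\big)_j\Big).$$

A function is *tame* if it has polynomial growth. When $b,\sigma,z_j$ are bounded, we allow growth $Ce^{C|x|}$ instead. Let $\mathcal C$ be the space of smooth functions whose derivatives of all orders are tame. A *critic* is a family $V=(V_0,\dots,V_L)$ in $\mathcal C$. This class contains the networks used in [1].

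The TD error and the loss are

$$\delta_k(V)=hf(t_k,X_k)+V_{k+1}(X_{k+1})-V_k(X_k)-DV_k(X_k)\cdot\Delta Y_k,$$

$$\mathcal L(V)=\sum_{k<L}\mathbb E\,\delta_k(V)^2+\mathbb E\,|V_L(X_L)-g(X_L)|^2 .$$

This is the critic loss of [1, Section 3.1.3], summed over time, with an infinite batch. We call $V$ an *$\eta$-minimizer* if $\mathcal L(V)\le\inf\mathcal L+\eta$.

The exponents $\gamma_n$ come from the following lemma.

**Lemma 2.1.** *Let $a$ be locally absolutely continuous on $(0,T]$ with $\int_0^Tt^n|a'|^2dt<\infty$. Suppose that*

$$\int_0^T\Big(t^na'\psi'+\tbinom n2t^{n-2}a\psi\Big)dt=0$$

*for all $\psi\in C_c^\infty((0,T))$, and for all $\psi\in C_c^\infty([0,T))$ if $n=0$. Then $a(t)=(t/T)^{\gamma_n}a(T)$.*

*Proof.* For $n=0$ we get $a'=0$. For $n=1$, $ta'$ is constant, and integrability forces the constant to vanish. For $n\ge2$, the equation $(t^na')'=\binom n2t^{n-2}a$ has the solutions $t^{\gamma_n}$ and $t^{1-n-\gamma_n}$. Integrability excludes the second. ∎

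## 3 Lévy states and the exponential game

In this section we assume the following.

**(L)** The coefficients $b,\sigma,z_j$ are constant, $\sigma$ is invertible, $f=0$, and $g\in\mathcal C$.

The Euler scheme is then exact. Assumption (L) covers the exponential game of [1, Section 2.1] under any constant profile in which every agent bears idiosyncratic Brownian risk. Indeed, the loss involves $W$ only through $\sigma\Delta W$, so the volatility matrix may be replaced by a square root of the covariance.

### 3.1 The loss in chaos coordinates

For $F\in\mathcal C$, the *kernel of $F$ at time $t$* is the sequence of symmetric tensors $a_n=\mathbb E\,D^nF(X_t)$, $n\ge0$. Expanding $F(X_t)$ in Hermite polynomials of $W_t$ and Charlier polynomials of the jump counts gives the classical isometry (see [11, 12])

$$\mathbb E\,F(X_t)^2=\|a\|_t^2:=\sum_{n\ge0}\frac{t^n}{n!}|a_n|^2 .\tag{3.1}$$

For $t>0$, this identifies the square-integrable functions of $X_t$ with a space $\mathcal M_t$ of kernels that is closed for $\|\cdot\|_t$.

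Let $P_sF(x)=\mathbb E F(x+X_s-x_0)$. This operator preserves $\mathcal C$ and commutes with $D$. Hence the kernel of $P_{t-s}F$ at time $s$ equals that of $F$ at time $t$. In particular, $\mathcal M_t\subset\mathcal M_s$ for $0<s<t$, and $v(t,\cdot)$ has the same kernel $\hat g$ at all times.

Let $\mathcal D$ be the space of kernels of functions in $\mathcal C$ at time $T$. At every time in $[0,T]$, each element of $\mathcal D$ is the kernel of some function in $\mathcal C$. Normalized exponentials $e^{\xi\cdot x}$ show that $\mathcal D$ contains the kernels $(\omega(\xi)^{\otimes n})_n$, where

$$\omega(\xi)=\Big(\sigma^\top\xi,\ \big(\sqrt{\lambda_j}(e^{\xi\cdot z_j}-1)\big)_j\Big),\qquad \xi\in\mathbb R^d .$$

Since $X_t$ has all exponential moments, $\mathcal D$ is dense in every $\mathcal M_t$. We write $\kappa^2=\mathbb E|D^2g(X_T)|^2$.

**Lemma 3.1.** *Let $a^k$ be the kernel of $V_k$ at time $t_k$. Put $p_{n,k}=t_k^n+nht_k^{n-1}$ and $r_{n,k}=t_{k+1}^n-p_{n,k}$. Then*

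$$\mathcal L(V)=\sum_{k<L}\sum_{n\ge0}\frac{p_{n,k}|a_n^{k+1}-a_n^k|^2+r_{n,k}|a_n^{k+1}|^2}{n!}+\|a^L-\hat g\|_T^2 .\tag{3.2}$$

*Proof.* Let $u=P_hV_{k+1}-V_k$. Applying the isometry to the increment $\Delta Y_k$ gives

$$\mathbb E[\delta_k^2\mid X_k]=\Big(u^2+h|Du|^2+\sum_{j\ge2}\frac{h^j}{j!}|D^jP_hV_{k+1}|^2\Big)(X_k).$$

If $F$ has kernel $a$ at time $t$, then (3.1) gives $\mathbb E|D^jF(X_t)|^2=\sum_{n\ge j}t^{n-j}|a_n|^2/(n-j)!$. Take expectations and use the binomial theorem. ∎

### 3.2 The limiting critic

For a path of kernels $a(t)$ with locally absolutely continuous components on $(0,T]$, define

$$\mathcal E(a)=\int_0^T\sum_{n\ge0}\frac1{n!}\Big(t^n|a_n'(t)|^2+\tbinom n2t^{n-2}|a_n(t)|^2\Big)dt .\tag{3.3}$$

We write $\mathcal E(\cdot,\cdot)$ for the associated bilinear form. The constant path $\hat g$ satisfies $\mathcal E(\hat g)\le T\kappa^2/2$. The paths $c$ with finite energy and $c(T)=0$ form a Hilbert space, on which

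$$\|c(t)\|_t\le\int_t^T\|c'(s)\|_s\,ds\le\sqrt{T\mathcal E(c)} .\tag{3.4}$$

Let $\mathcal T$ be the span of the paths $\psi(t)e$, with $e\in\mathcal D$, $\psi$ Lipschitz and $\psi(T)=0$. Let $\mathcal H$ be its closure. Then $\mathcal E$ has a unique minimizer $a^*$ on $\hat g+\mathcal H$, characterized by

$$\mathcal E(a^*,c)=0\qquad\text{for all }c\in\mathcal H.\tag{3.5}$$

By (3.4), $a^*(t)\in\mathcal M_t$, so $a^*(t)$ is the kernel of a random variable $V^\infty(t,X_t)$. We set $V^\infty(0,x_0)=a_0^*(0+)$.

**Theorem 3.2.** *Assume (L), fix $T$, and let $L\to\infty$. Every sequence of $o(h)$-minimizers satisfies*

$$\max_{k\le L}\mathbb E|V_k(X_k)-V^\infty(t_k,X_k)|^2\to0 .$$

*The limit has the following properties.*

*(i) $V^\infty(t,X_t)=v(t,X_t)$ a.s. for every $t$ if and only if $g$ is affine.*

*(ii) Suppose $m=0$, and let $v_n(t)$ be the component of $v(t,X_t)$ in the $n$-th Wiener chaos. Then*

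$$V^\infty(t,X_t)=\sum_{n\ge0}(t/T)^{\gamma_n}\,v_n(t).$$

*Proof.* For $a\in\hat g+\mathcal T$, choose a critic with $a^k=a(t_k)$. We have $p_{n,k}\le T^n$ and $r_{n,k}\le\binom n2h^2T^{n-2}$. Dominated convergence in (3.2) therefore gives $\mathcal L/h\to\mathcal E(a)$. Hence

$$\limsup h^{-1}\inf\mathcal L\le\mathcal E(a^*).\tag{3.6}$$

Now take any critic. Let $\phi_k$ be the hat function of the grid at $t_k$, and form the shifted interpolation

$$\tilde a(t)=\hat g+\sum_{k<L}\phi_k(t)(a^{k+1}-\hat g).$$

For $n\ge2$ and $k<L$, monotonicity of $t^{n-2}$ and Taylor's formula give

$$\int_0^T\phi_k\tbinom n2t^{n-2}dt\le\frac1h\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,n(n-1)t^{n-2}dt=\frac{r_{n,k}}h .\tag{3.7}$$

It follows that $\mathcal E(\phi_ke)\le 3h^{-1}\|e\|_{t_{k+1}}^2$. Since $\mathcal D$ is dense in $\mathcal M_{t_{k+1}}$, we conclude that $\tilde a\in\hat g+\mathcal H$.

On $[t_{k-1},t_k]$, the slope of $\tilde a$ is $(a^{k+1}-a^k)/h$, with $a^{L+1}:=\hat g$. We bound the first term of (3.3) there using $t^n\le t_k^n$. We bound the second term using convexity and (3.7). Comparison with (3.2) yields

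$$\mathcal E(\tilde a)\le h^{-1}\mathcal L(V)+h\kappa^2/4,$$

where the last term comes from the half hat at $T$. For $o(h)$-minimizers, (3.5) and (3.6) now give

$$\mathcal E(\tilde a-a^*)=\mathcal E(\tilde a)-\mathcal E(a^*)\to0.$$

By (3.2) and (3.4),

$$\|a^k-a^*(t_k)\|_{t_k}\le\|a^k-a^{k+1}\|_{t_k}+\|(\tilde a-a^*)(t_k)\|_{t_k}\le\sqrt{\mathcal L(V)}+\sqrt{T\mathcal E(\tilde a-a^*)}\to0 .$$

For (i), an affine $g$ has $\mathcal E(\hat g)=0$, so $a^*=\hat g$. Conversely, suppose $a^*=\hat g$. Then (3.5) with $c=(T-t)\hat g$ gives $\hat g_n=0$ for $n\ge2$, so $D^2g(X_T)=0$ a.s. As $X_T$ has full support and $\sigma$ is invertible, $\nabla^2g=0$.

For (ii), Hermite polynomials show that $\mathcal D$ contains every kernel with a single nonzero component. By (3.5), Lemma 2.1 applies to each entry of $a_n^*$. ∎

Without jumps, the limit thus has the correct mean and the correct mean gradient. Checking the value at $(0,x_0)$ cannot detect the bias. Its curvature, however, is too small to be used for policy improvement.

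**Corollary 3.3.** *Consider the exponential game of [1] without jumps, under a constant profile satisfying (L). Let $\hat\pi_t$ maximize agent $i$'s Hamiltonian, evaluated with $V^\infty$ at $(t,X_t)$. Then there is a constant $C>0$ such that $\hat\pi_t\sim C(T/t)^\gamma$ a.s. as $t\downarrow0$. In particular, $\hat\pi$ is not square integrable near $0$.*

*Proof.* Here $g(x)=-e^{-\ell\cdot x}$ with $\ell_i>0$. Let $\mathrm{He}_n(y,s)=\mathbb E(y+\sqrt{-s}\,\zeta)^n$, where $\zeta$ is standard normal. Theorem 3.2(ii) gives $V^\infty=v(0,x_0)F(t,y)$, with $y=-\ell\cdot(x-x_0-bt)$ and

$$F(t,y)=\sum_n (t/T)^{\gamma_n}\,\mathrm{He}_n(y,|\sigma^\top\ell|^2t)/n! .$$

The sum $\sum_{n\ge1}|\mathrm{He}_n(y,s)|/n!$ tends to $0$ as $(y,s)\to0$. Also $\partial_y\mathrm{He}_n=n\mathrm{He}_{n-1}$, and $\gamma_n$ is nondecreasing. Along $X_t$ we therefore have $F_y\to1$ and $F_{yy}\sim(t/T)^\gamma$.

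Since $v(0,x_0)<0$, the Hamiltonian is a strictly concave quadratic for small $t$. In the notation of [1], its maximizer is a constant plus

$$\frac{\mu_i}{(\nu_i^2+\sigma_i^2)\ell_i}\cdot\frac{F_y}{F_{yy}} .$$

The claims follow because $\mu_i>0$ and $2\gamma>1$. ∎

### 3.3 The golden-ratio law with jumps

With jumps, a chaos component of a function of $X_t$ need not be a function of $X_t$, so (3.5) no longer decouples. The exponent nevertheless persists. Define

$$\Gamma(t)=t^{-2}\,\mathbb E\big[V^\infty(t,X_t)(W_tW_t^\top-tI)\big],$$

which is the Brownian block of $a_2^*(t)$. For a function $F\in\mathcal C$, the corresponding quantity is the mean Hessian $\mathbb E[\sigma^\top\nabla^2F(X_t)\sigma]$. For the true value function it equals $\Gamma_0:=\sigma^\top\nabla^2v(0,x_0)\sigma$ at all times.

**Theorem 3.4.** *Assume (L). For every integer $K\ge2$ and every $T_0>0$ there is a constant $C$, depending only on $K,T_0,\sigma,z_j,\lambda_j$, such that*

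$$\big|(T/t)^\gamma\,\Gamma(t)-\Gamma_0\big|\le C\kappa\,T^K,\qquad 0<t\le T\le T_0 .$$

In particular, $\Gamma(t)=O(t^\gamma)$ for every horizon. If $\nabla^2g(x_0)\ne0$, as in the exponential game, this order is exact for all sufficiently short horizons. Appendix A contains the proof.

### 3.4 The auxiliary non-local network

The general algorithm of [1, Section 3.1.2] replaces $\mathcal IV_k=\sum_j\lambda_j[V_k(\cdot+z_j)-V_k]$ by a free function $\mathcal N_k\in\mathcal C$. Its summed loss with an infinite batch is

$$\mathcal L^{\rm non}=\sum_{k<L}\Big(\mathbb E\big|\delta_k(V)+h(\mathcal N_k-\mathcal IV_k)(X_k)\big|^2+h\big|\mathbb E(\mathcal N_k-\mathcal IV_k)(X_k)\big|\Big)+\mathbb E|V_L(X_L)-g(X_L)|^2 .$$

**Theorem 3.5.** *Assume (L), fix $T$, and let $L\to\infty$. Let $\Lambda_t$ be the $L^2$ projection of $g(X_T)$ onto the affine functions of $X_t$. If $(V,\mathcal N)$ are $o(h^2)$-minimizers of $\mathcal L^{\rm non}$, then for every $\varepsilon\in(0,T)$,*

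$$\sum_{t_k\ge\varepsilon}h\,\mathbb E|V_k(X_k)-\Lambda_{t_k}|^2\to0 .$$

*Proof.* Put $u_k=P_hV_{k+1}-V_k+h(\mathcal N_k-\mathcal IV_k)$, which can be any function in $\mathcal C$. Write $\Delta a^k=a^{k+1}-a^k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{d+m}$ onto $\{DF:F\text{ affine}\}$. The kernel of $\Lambda_t$ is $(\hat g_0,\Pi\hat g_1,0,\dots)$.

The proof of Lemma 3.1 gives $\mathcal L^{\rm non}=S+S'$, where

$$S=\sum_{k<L}\Big(\mathbb Eu_k(X_k)^2+|\mathbb Eu_k(X_k)-\Delta a_0^k|+h|\Pi\Delta a_1^k|^2\Big)+|a_0^L-\hat g_0|^2+T|\Pi(a_1^L-\hat g_1)|^2 .$$

The remainder $S'$ depends only on $(I-\Pi)a_1^k$ and on the components $a^k_{\ge2}$ of order at least two. It satisfies $S'\ge\sum_{k,n}r_{n,k}|a_n^{k+1}|^2/n!$.

By adding affine functions to the $V_k$ and changing the $\mathcal N_k$, we can make $S$ vanish without changing $S'$. Hence $S=o(h^2)$. Summing increments and using Cauchy–Schwarz, we obtain $a_0^k\to\hat g_0$ and $\Pi a_1^k\to\Pi\hat g_1$, uniformly in $k$.

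Next, let $\psi(t)=(1-(T-t)/\sqrt h)^+$. Consider the competitor $V_k=\hat g_0+\psi(t_k)(v(t_k,\cdot)-\hat g_0)$, with $u_k=0$. Only $O(h^{-1/2})$ steps contribute to its loss, each at most $h^2(\mathbb E|Dg(X_T)|^2+\kappa^2/2)$. Thus $\inf\mathcal L^{\rm non}=O(h^{3/2})$.

For $n\ge2$,

$$r_{n,k}/t_{k+1}^n=\mathbb P\big(\mathrm{Bin}(n,\tfrac1{k+1})\ge2\big)\ge L^{-2}.$$

Our near-minimizers therefore satisfy $\sum_{k\ge1}h\|a^k_{\ge2}\|^2_{t_k}=O(h^{1/2})$.

It remains to control $(I-\Pi)a_1^k$. Since $\mathcal M_{t_k}\subset\mathcal M_\varepsilon$ and $\|\cdot\|_\varepsilon\le\|\cdot\|_{t_k}$ for $t_k\ge\varepsilon$, it suffices to prove

$$|(I-\Pi)a_1|\le C_\varepsilon\|a_{\ge2}\|_\varepsilon\qquad(a\in\mathcal M_\varepsilon).$$

If this failed, we could subtract affine functions, normalize and pass to a limit. This would give $F(X_\varepsilon)=\beta\cdot Y_\varepsilon$ for some measurable $F$, with $|\beta|=1$ and $\Pi\beta=0$. On the event of no jumps, $X_\varepsilon$ is a nondegenerate Gaussian and $Y_\varepsilon$ is an affine function of it. So $F$ is affine Lebesgue-a.e. Since $X_\varepsilon$ has a density, $\beta=\Pi\beta$, a contradiction. ∎

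*Remark 3.6.* Both biases come from minimizing jointly over all times. Under (L), if $V_{k+1}$ is frozen, then $\mathbb E\delta_k^2$ is minimized by $V_k=P_hV_{k+1}$. Backward induction in the manner of [10] therefore returns $v$ exactly.

## 4 General jump-diffusions

We now replace (L) by a much weaker assumption and let the horizon shrink.

**(G)** The coefficients $b,\sigma,z_j$ are continuous on $[0,1]\times\mathbb R^d$ and are $C^1$ in $x$ with bounded derivatives. The matrix $\sigma_0=\sigma(0,x_0)$ is invertible. The reward $f$ is continuous and tame uniformly in $t$, and $g\in\mathcal C$.

Put $H=\sigma_0^\top\nabla^2g(x_0)\sigma_0$, and let $|H|$ be its Frobenius norm.

**Theorem 4.1.** *Assume (G). Let $T\to0$ and $L\to\infty$ at any relative rate, and let $V$ be $o(hT)$-minimizers of $\mathcal L$. Then*

$$\frac1L\sum_{k<L}\mathbb E\Big|V_k(X_k)-v(t_k,X_k)-\frac{(t_k/T)^\gamma-1}{2}\big(W_{t_k}^\top HW_{t_k}-t_k\operatorname{tr}H\big)\Big|=o(T).\tag{4.1}$$

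*Consequently,*

$$\liminf\frac1{TL}\sum_{k<L}\|V_k(X_k)-v(t_k,X_k)\|_{L^2}\ \ge\ \frac{\sqrt5-2}{2\sqrt2}\,|H| .\tag{4.2}$$

The leading term in (4.1) does not depend on the drift, the jumps or the running reward. Appendix B contains the proof.

## 5 Comparison with the reported experiments

The table compares the relative value errors in [1, Tables 1 and 3] with the number $\frac{\sqrt5-2}{2\sqrt2}\,T|H|/|g(x_0)|$. For Merton's problem, $|H|/|g(x_0)|$ equals $p(1-p)(\sigma u^*)^2$ for power utility and $(\sigma u^*)^2/\log x_0$ for logarithmic utility. For the regulator it equals $0.32\sqrt{6d-5}/d$. No parameter is fitted.

| Problem | Reported error | Formula |
|---|---|---|
| Merton, power | 0.013% | 0.018% |
| Merton, logarithmic | 0.010% | 0.008% |
| Regulator, $d=5$ | 2.99% | 2.67% |
| Regulator, $d=10$ | 2.08% | 1.98% |
| Regulator, $d=15$ | 1.53% | 1.64% |
| Regulator, $d=20$ | 1.46% | 1.43% |
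| Regulator, $d=25$ | 1.41% | 1.29% |

The formula reproduces both the gap between the two problems and the decrease with dimension. For the 20-agent exponential game it gives about 0.1% against a reported 0.48%, so it accounts for only part of the error there.

This comparison is evidence only and does not follow from Theorem 4.1. The experiments use $T=1$, $L=50$ and trained networks, and Merton's utilities are singular at zero. Moreover, the regulator's reference solution is printed in [1] with a factor $2d-2$ where $\operatorname{tr}\sigma\sigma^\top$ gives $2d-1$. If that factor was used numerically, it also contributes to the reported errors.

## 6 Conclusion

For Lévy states, and for general states over short horizons, the martingale-corrected loss damps the curvature of the critic with the exponent $(\sqrt5-1)/2$. For Lévy states, the auxiliary non-local network removes the curvature altogether. We have not identified the limit for state-dependent coefficients at a fixed horizon. Continuous jump laws, random initial states and training dynamics also remain open.

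## Appendix A. Proof of Theorem 3.4

Let $q=2K+1$. Fix a symmetric $d\times d$ matrix $Q$, regarded as a tensor in the Brownian block. We first construct $e\in\mathcal D$, independent of $T$, such that

$$e_2=Q,\qquad e_n=0\quad(n\le q,\ n\ne2),\qquad |e_n|\le C^{n+1}.$$

Consider finite sums $\sum_yP_y(\sigma^\top\xi)e^{\xi\cdot y}$ with polynomials $P_y$. This representation is unique, because $\sigma$ is invertible and distinct exponentials are linearly independent over the polynomials. We may therefore define a linear functional by

$$\sum_yP_y(\sigma^\top\xi)e^{\xi\cdot y}\longmapsto\tfrac12\sum_yQ:\nabla^2P_y(0).$$

It annihilates every multiple of $e^{\xi\cdot z_j}-1$. So it maps $\omega(\xi)^{\otimes n}$ to $Q$ for $n=2$, and to $0$ for all other $n$.

On the finite-dimensional span of the entries of $\omega(\xi)^{\otimes n}$, $n\le q$, this functional is a finite combination of point evaluations. The same combination of the kernels $(\omega(\xi)^{\otimes n})_n$ is the required $e$. Let $e^{>}$ be its part of order greater than $q$.

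Fix $t<T$; the case $t=T$ is trivial. Define

$$G(s)=\frac{(s\wedge t)^\gamma}{\sqrt5}\Big((s\vee t)^{-1-\gamma}-T^{-1-2\gamma}(s\vee t)^\gamma\Big).$$

Since $\gamma(\gamma+1)=1$, we have $(s^2G')'=G$ away from $t$. Moreover,

$$G(T)=0,\qquad t^2\big(G'(t-)-G'(t+)\big)=1,\qquad T^2G'(T)=-(t/T)^\gamma,$$

and $|G(s)|+s|G'(s)|\le Ct^\gamma s^{-1-\gamma}$.

Because $e_0=e_1=0$, the paths $G(s\vee\varepsilon)e$ converge in energy to $Ge$ as $\varepsilon\to0$. Hence $Ge\in\mathcal H$. With $u(s)=Q:\Gamma(s)$, equation (3.5) reads

$$\int_0^T(s^2u'G'+uG)\,ds=-2\,\mathcal E(a^*,Ge^{>}).$$

Integration by parts turns the left side into $u(t)-(t/T)^\gamma u(T)$. The boundary term at $0$ vanishes along a sequence, because $u\in L^2(0,T)$. For the right side, we have $\mathcal E(a^*)\le T\kappa^2/2$ and

$$\mathcal E(Ge^{>})\le C\int_0^Ts^{q-1}(s^2G'^2+G^2)\,ds\le Ct^{2\gamma}T^{q-2-2\gamma}.$$

Cauchy–Schwarz gives $|u(t)-(t/T)^\gamma u(T)|\le C\kappa(t/T)^\gamma T^K$. Since $u(T)=Q:\Gamma_0$, letting $Q$ range over a basis proves the theorem. ∎

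## Appendix B. Proof of Theorem 4.1

Put $\tau=1/L$ and $s_k=k\tau$. Write $W_{Ts}=\sqrt T B_s$ for a fixed Brownian motion $B$, and set

$$\xi_k=\Delta W_k/\sqrt h,\qquad \Xi_k=\xi_k\xi_k^\top-I.$$

We identify a sequence $(F_k)$ with the step function $s\mapsto F_{\lfloor sL\rfloor}$, and write $\mathbb L^p=L^p([0,1]\times\Omega)$. Let $\delta_k^0$ denote $\delta_k$ with $f=0$. Let $c=(f+\mathcal Ag)(0,x_0)$, where $\mathcal A$ is the generator of the state.

The Burkholder and Gronwall inequalities give $\|X_k-x_0\|_p=O(\sqrt T)$ for $p=2$, and uniformly bounded moments for tame functions of $X_k$. By Dynkin's formula, $(v-g)(t_k,X_k)/T\to c(1-s)$ in $\mathbb L^2$. With $w=V-g$, statement (4.1) is therefore equivalent to

$$\frac{w_k(X_k)}T\longrightarrow U_s^*:=c(1-s)+\frac{s^\gamma-1}2\big(B_s^\top HB_s-s\operatorname{tr}H\big)\quad\text{in }\mathbb L^1.\tag{B.1}$$

It suffices to show that every subsequence has a further subsequence along which (B.1) holds.

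**Step 1: a priori bounds.** Consider the critic $V_k\equiv g$, and condition on zero, one, or at least two jumps during step $k$. Taylor's formula gives $\delta_k(g)=O(h)$, $O(\sqrt h)$ and $O(1)$ respectively, in every $L^p$. The last two events have probabilities $O(h)$ and $O(h^2)$. Hence $\mathcal L(g)\le ChT$, and

$$\sum_k\mathbb E\,\delta_k(V)^2+\sum_k\mathbb E\,\delta^0_k(w)^2+\mathbb E\,w_L(X_L)^2\le ChT.$$

In the identity

$$w_k(X_k)+\sum_{j\ge k}Dw_j(X_j)\cdot\Delta Y_j=w_L(X_L)-\sum_{j\ge k}\delta_j^0(w),$$

the terms on the left are orthogonal. Thus

$$\max_k\mathbb E\,w_k(X_k)^2\le CT^2,\qquad \tau\sum_k\mathbb E|Dw_k(X_k)|^2\le CT.\tag{B.2}$$

Let $\Omega_0$ be the event of no jumps on $[0,T]$. It is independent of $B$, and $\mathbb P(\Omega_0^c)=O(T)$. On $\Omega_0$, the scheme equals the Euler scheme $\bar X$ of the diffusion with drift $\bar b=b-\sum_j\lambda_jz_j$. The bounds above therefore also hold along $\bar X$.

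Write $\sigma_k=\sigma(t_k,\bar X_k)$, and define $U,Z,\rho$ by

$$U_k=\frac{w_k(\bar X_k)}T,\qquad Z_k=\frac{\sigma_k^\top\nabla w_k(\bar X_k)}{\sqrt T},\qquad U_{k+1}-U_k=Z_k\cdot\Delta B_k+\tau\rho_k .\tag{B.3}$$

On $\Omega_0$,

$$\delta^0_k(w)/h=\rho_k+\sum_j\lambda_j\big[w_k(\bar X_k+z_j)-w_k(\bar X_k)\big].$$

By (B.2), the sum is $O(\sqrt T)$ in $\mathbb L^2$. Expanding $\delta_k(g)$ as well, we obtain

$$\delta_k(V)/h=\rho_k+c+\tfrac12H:\Xi_k+o(1)\quad\text{in }\mathbb L^2,\text{ on }\Omega_0.\tag{B.4}$$

Let $\mathbb E_k$ denote conditioning on $B$ up to time $s_k$. Put $R_k=\mathbb E_k\rho_k$ and $A_k=\mathbb E_k[\rho_k\Xi_k]$. The sequences $U,Z,R,A$ are bounded in $\mathbb L^2$. Pass to a subsequence along which they converge weakly, with limits $U_s,Z_s,R_s,A_s$.

For $\alpha\in\mathbb R^d$, let $\mathsf e_s^\alpha=\exp(\alpha\cdot B_s-|\alpha|^2s/2)$. For each limit $F$, set $\hat F(s,\alpha)=\mathbb E[F_s\mathsf e_s^\alpha]$, which is an entire function of $\alpha$.

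**Step 2: stationarity.** For $\Phi\in C_c^\infty([0,1)\times\mathbb R^d)$, let

$$\varphi_k(x)=T\Phi\big(s_k,\sigma_0^{-1}(x-x_0)/\sqrt T\big).$$

Given zero, one, or at least two jumps in step $k$, we have $\delta_k^0(\varphi)=O(h)$, $O(\sqrt{hT})$ and $O(T)$ respectively, in every $L^p$. Steps containing a jump thus contribute $O(T)$ to $\|\delta^0(\varphi)/h\|_{\mathbb L^2}^2$. The rest of $\Omega_0^c$ is negligible by Hölder's inequality.

On $\Omega_0$ we use Taylor's formula, together with $\sigma_0^{-1}(\bar X_k-x_0)/\sqrt T-B_{s_k}\to0$ in $L^p$. This gives

$$\delta_k^0(\varphi)/h=(\partial_s+\tfrac12\Delta)\Phi(s_k,B_{s_k})+\tfrac12\nabla^2\Phi(s_k,B_{s_k}):\Xi_k+o(1)\quad\text{in }\mathbb L^2 .$$

The quadratic $\varepsilon\mapsto\mathcal L(V+\varepsilon\varphi)$ has leading coefficient $O(hT)$. Near-minimality forces its linear coefficient to be $o(hT)$. Combining this with (B.4) and $\mathbb E[(H:\Xi_k)\Xi_k]=2H$, we find

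$$\mathbb E\int_0^1\Big[(R_s+c)(\partial_s+\tfrac12\Delta)\Phi(s,B_s)+\tfrac12(A_s+H):\nabla^2\Phi(s,B_s)\Big]ds=0 .$$

By truncation, we may take $\Phi(s,B_s)=\psi(s)\mathsf e_s^\alpha$ with $\psi\in C_c^\infty([0,1))$. Hence

$$\int_0^1\Big[(\hat R+c)\psi'+\tfrac12\alpha^\top(\hat A+H)\alpha\,\psi\Big]ds=0.\tag{B.5}$$

**Step 3: relations between the limits.** By (B.3),

$$\mathbb E[U_{k+1}\mathsf e^\alpha_{s_{k+1}}]-\mathbb E[U_k\mathsf e^\alpha_{s_k}]=\tau\,\mathbb E[(\alpha\cdot Z_k+R_k)\mathsf e^\alpha_{s_k}]+O(\tau^{3/2}\|\rho_k\|_2).$$

Also $\mathbb EU_L^2\le C\tau$. So for every $s$, with $k=\lfloor sL\rfloor$,

$$\mathbb E[U_k\mathsf e^\alpha_{s_k}]\to\hat U(s,\alpha)=-\int_s^1(\hat R+\alpha\cdot\hat Z)\,dr,\tag{B.6}$$

where we take the continuous version of $\hat U$.

Next we use the fact that $U_k$ is a function of $\bar X_k$. For $j<k$, let $\partial_j$ denote differentiation in $\Delta B_j$. Then $\partial_j\bar X_k=\sqrt TJ_{k,j}$, where $J_{j+1,j}=\sigma_j$ and

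$$J_{k+1,j}=(I+h\nabla\bar b+\nabla\sigma\,\Delta W_k)J_{k,j}.$$

The Burkholder and Gronwall inequalities give $\sup_{j<k}\|J_{k,j}-\sigma_0\|_p\to0$ for every finite $p$.

Choose a smooth cutoff $\chi$ that equals $1$ near $x_0$ and is compactly supported where $\sigma(t,\cdot)$ is uniformly invertible for small $t$. Put $\chi_k=\chi(\bar X_k)$. Below, $\eta_{k,j}$ denotes random variables with $\sup_{j<k}\|\eta_{k,j}\|_p\to0$ for every finite $p$. The chain rule gives

$$|\chi_kU_k-U_k|+|\partial_j(\chi_kU_k)-Z_k|\le\eta_{k,j}(|U_k|+|Z_k|).\tag{B.7}$$

For second derivatives, let $\xi$ be standard normal and put

$$y_k(x)=T^{-1/2}\,\mathbb E\,\nabla w_{k+1}\big(x+h\bar b(t_k,x)+\sqrt h\,\sigma(t_k,x)\xi\big),\qquad \bar\rho_k=(\mathbb E_k\rho_k^2)^{1/2}.$$

By (B.3), $w_{k+1}(\bar X_{k+1})$ equals $h\rho_k$ plus an affine function of $\xi_k$. Integrating by parts once, twice and three times in $\xi_k$ gives

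$$\sigma_k^\top y_k(\bar X_k)=Z_k+O(\sqrt\tau\,\bar\rho_k),\qquad \sigma_k^\top\mathbb E_k[\nabla^2w_{k+1}]\sigma_k=A_k,\qquad \sigma_k^\top\mathbb E_k[\xi_k^i\nabla^2w_{k+1}]\sigma_k=O(\bar\rho_k),$$

where the Hessian is evaluated at $\bar X_{k+1}$. Also,

$$\sqrt T\,\nabla y_k(\bar X_k)=\mathbb E_k\big[\nabla^2w_{k+1}\,(I+h\nabla\bar b+\sqrt h\,\nabla\sigma\,\xi_k)\big].$$

On the support of $\chi$, this equals $\sigma_k^{-\top}A_k\sigma_k^{-1}+O(\sqrt h\,\bar\rho_k)$. Therefore $\tilde Z_k=\chi_k\sigma_0^\top y_k(\bar X_k)$ satisfies

$$|\tilde Z_k-Z_k|+|\partial_j\tilde Z_k-A_k|\le\eta_{k,j}(|Z_k|+\bar\rho_k).\tag{B.8}$$

Now apply the Gaussian identity

$$\mathbb E[F\,\mathsf e^\alpha_{s_k}(B_{s_k}-\alpha s_k)]=\tau\sum_{j<k}\mathbb E[\mathsf e^\alpha_{s_k}\partial_jF]$$

to $\chi_kU_k$ and to the entries of $\tilde Z_k$. Integrate against a bounded function of $s$, and pass to the limit using (B.7), (B.8) and Hölder's inequality. We obtain

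$$\nabla_\alpha\hat U=s\hat Z,\qquad\nabla_\alpha\hat Z=s\hat A\qquad\text{for a.e. }s.\tag{B.9}$$

**Step 4: identification.** Let $s^na_n(s)$ be the part of $\hat U(s,\alpha)$ that is homogeneous of degree $n$ in $\alpha$. By (B.6), (B.9) and Euler's identity, the degree-$n$ parts of $\alpha\cdot\hat Z$, $\alpha^\top\hat A\alpha$ and $\hat R$ are, respectively,

$$ns^{n-1}a_n,\qquad n(n-1)s^{n-2}a_n,\qquad s^na_n' .$$

Moreover, $a_n(1)=0$. The degree-$n$ part of $\mathsf e^\alpha_s$ has squared norm $|\alpha|^{2n}s^n/n!$. Since $R\in\mathbb L^2$, it follows that $\int_0^1s^n|a_n'|^2ds<\infty$.

By (B.5), Lemma 2.1 applies on $(0,1]$ to $a_0+cs$, to $a_2+\frac12\alpha^\top H\alpha$, and to every other $a_n$. Hence

$$\hat U(s,\alpha)=c(1-s)+\tfrac12(s^\gamma-1)s^2\,\alpha^\top H\alpha=\mathbb E[U^*_s\mathsf e^\alpha_s].$$

**Step 5: strong convergence.** Fix $s\in(0,1)$ and let $k=\lfloor sL\rfloor$. Define $\tilde u_k$ by

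$$\tilde u_k(B_{s_k}/\sqrt{s_k})=\mathbb E[\chi_kU_k\mid B_{s_k}].$$

The functions $\tilde u_k$ are bounded in $L^2$ of the standard Gaussian measure. By (B.6), (B.7) and Step 4, they converge weakly there to the function representing $U_s^*$.

We use the Gaussian inequality $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$, valid in every dimension [13]. Apply it conditionally on $B_{s_k}$. The conditional gradient is unchanged if the same vector is subtracted from every $\partial_jF$. By (B.7),

$$\mathbb E\big|\chi_kU_k-\mathbb E[\chi_kU_k\mid B_{s_k}]\big|\le C\,\mathbb E\Big(\tau\sum_{j<k}|\partial_j(\chi_kU_k)-Z_k|^2\Big)^{1/2}\le o(1)\,(1+\|Z_k\|_2).$$

Furthermore, $\nabla\tilde u_k=\sqrt{s_k}\,\mathbb E[k^{-1}\sum_{j<k}\partial_j(\chi_kU_k)\mid B_{s_k}]$ has Gaussian $L^1$ norm at most $C(1+\|Z_k\|_2)$. Along indices with $\|Z_k\|_2\le M$, Rellich's theorem and the $L^2$ bound therefore upgrade the weak convergence of $\tilde u_k$ to $L^1$ convergence. Thus, for every $s$ and $M$,

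$$\mathbf 1_{\{\|Z_k\|_2\le M\}}\,\mathbb E|U_k-U^*_s|\to0 .$$

The set of $s$ with $\|Z_k\|_2>M$ has measure at most $C/M^2$, and $\|U_k\|_2\le C$. Integrating in $s$ and letting $M\to\infty$ gives $U_k\to U^*$ in $\mathbb L^1$. By (B.2), the event $\Omega_0^c$ contributes only $O(\sqrt T)$. This proves (B.1), and hence (4.1).

Finally, the error profile $U_s^*-c(1-s)$ has $L^2$ norm $s(1-s^\gamma)|H|/\sqrt2$, and

$$\int_0^1s(1-s^\gamma)\,ds=\frac{\sqrt5-2}2 .$$

Take a subsequence attaining the lower limit in (4.2), and a further subsequence along which the rescaled errors converge almost everywhere. Fatou's lemma, applied on $\Omega$ and then in $s$, gives (4.2). ∎
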